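# Overapproximations of Conjunctive Queries under Guarded Dependencies: The Decidability of Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GHW($k$)-overapproximation of a conjunctive query (CQ) is a tightest query of generalized hypertreewidth at most $k$ that contains it. Such a query need not exist. Barceló, Romero and Zeume showed that existence is decidable in 2EXPTIME when $k=1$ and there are no integrity constraints. This article studies existence for every $k$, over databases that satisfy a given set of guarded tuple-generating dependencies.

For $k=1$ the 2EXPTIME bound extends to all guarded dependencies, and it is then tight. For every $k$, existence is decidable if each dependency that creates new values has at most one frontier variable. Allowing two frontier variables destroys decidability: for every $k\ge2$, existence is $\Pi^0_1$-complete already under a fixed set of inclusion dependencies on at most two attributes. Nevertheless, for every fixed $k$ and all guarded dependencies, one can compute in double-exponential time a query that is the overapproximation whenever there is one.

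## 1 Introduction

When a query is too expensive to evaluate, one may replace it by a cheaper query whose answers are as close as possible to the intended ones. For CQs, natural cheap classes are the classes GHW($k$) of queries of generalized hypertreewidth at most $k$, which can be evaluated in polynomial time. Approximations of this kind were introduced by Barceló, Libkin and Romero [4]. They are static, in that they are computed from the query and serve for all databases.

We are concerned with *overapproximations*, which never miss an answer. Their theory is due to Barceló, Romero and Zeume [5]. The main existence theorem of that paper says that one can decide in 2EXPTIME whether a CQ has a GHW(1)-overapproximation, and construct it in triple-exponential time. For fixed arity, both bounds drop by one exponential. The case $k>1$ is left open there.

The same paper observes that integrity constraints can give a query an overapproximation that it would otherwise lack. For guarded tuple-generating dependencies (tgds), it constructs overapproximations with possibly infinitely many atoms, but gives no test for the existence of a finite one. This is the problem we address:

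> **Exist$_k$.** Given a CQ $q$ and a finite set $\Sigma$ of guarded tgds, does $q$ have a GHW($k$)-overapproximation under $\Sigma$?

Several neighbouring problems have been studied. It is decidable, for every $k$, whether a CQ is *equivalent* under guarded tgds to one in GHW($k$) [3]. The most specific concepts of description logics are counterparts of overapproximations for unary tree-shaped queries over binary schemas. Zarrieß and Turhan [13] decide their existence under $\mathcal{EL}$ ontologies by bounding the depth of a candidate, and we follow the same general plan. Jung, Lutz and Wolter [10] treat $\mathcal{ELI}$ ontologies. Finally, Jung, Lutz and Marcinkowski [9] prove that conservative extensions are undecidable for linear tgds and decidable for frontier-one tgds, a boundary that resembles ours.

**Contributions.** Call $\Sigma$ *narrow* if each of its tgds that has an existential variable has at most one frontier variable. Examples are the empty set, unary inclusion dependencies, and guarded tgds without existential variables. By the *bounded setting* we mean that the arity of the schema and the number of existential variables per tgd are at most a fixed, sufficiently large constant. For single-atom heads this is just fixed arity. Our main result is the following.

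**Theorem 1.** *Fix $k\ge1$.*

* *(a) Exist$_1$ is 2EXPTIME-complete. It is EXPTIME-complete in the bounded setting.*
* *(b) For narrow sets of guarded tgds, Exist$_k$ is decidable in elementary time.*
* *(c) If $k\ge2$, then Exist$_k$ is $\Pi^0_1$-complete. Hardness holds for Boolean CQs over a fixed schema and a fixed set $\Sigma_k$ of inclusion dependencies, each with at most two frontier variables.*
* *(d) Given $q$ and guarded $\Sigma$, one can compute in double-exponential time a CQ that is a GHW($k$)-overapproximation of $q$ under $\Sigma$ if there is any. In the bounded setting, exponential time suffices.*

Parts (a) and (d) extend the theorem of [5] to guarded tgds with the same decision bounds, and they save one exponential in the construction. The constraint-free question for $k>1$ is the special case $\Sigma=\emptyset$ of (b). There are three ingredients.

1. *A canonical candidate.* Among the queries equivalent to a given one under $\Sigma$, we find one whose shared variables are permuted by every homomorphism into its own chase. This bounds the depth to which $q$ must be unraveled, independently of $\Sigma$.
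2. *Checking the candidate.* This amounts to asking whether Duplicator survives every finite number of rounds of a game on an infinite chase. For $k=1$ we reduce this to finite satisfiability in guarded fixpoint logic. For narrow $\Sigma$ we reduce every $k$ to $k=1$.
3. *Counter machines.* For $k\ge2$, one element that persists through the chase is enough to let the game carry two unbounded counters.

| Constraints | $k=1$ | $k\ge2$ |
|---|---|---|
| none, as treated in [5] | in 2EXPTIME | left open |
| narrow guarded tgds | in 2EXPTIME\* | decidable\* |
| inclusion dependencies on two attributes | in 2EXPTIME\* | $\Pi^0_1$-complete\* |
| guarded tgds | 2EXPTIME-complete\* | $\Pi^0_1$-complete\* |

*Table 1. The existence problem. Starred entries are proved here.*

**Organization.** Section 2 fixes notation, and Section 3 constructs the candidate. Section 4 treats the decidable cases and Section 5 the undecidable one. Section 6 contains final remarks. The construction of one strategy is deferred to the appendix.

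## 2 Preliminaries

### 2.1 Queries, dependencies, and overapproximations

**Queries.** An *instance* is a countable set of facts, and a *database* is a finite instance. We identify a CQ $p$ with its set of atoms. A *tree decomposition* of $p$ assigns to each node $t$ of a tree a bag $\chi(t)$ of existential variables. The existential variables of each atom must lie in a common bag, and the nodes containing any given variable must be connected. As in [5, 8], $p\in\mathrm{GHW}(k)$ if $p$ has a decomposition of *width at most $k$*, meaning that each bag is covered by at most $k$ atoms.

**Dependencies.** A tgd is a constant-free sentence $\forall\bar y\bar y'(\phi(\bar y,\bar y')\to\exists\bar z\,\psi(\bar y,\bar z))$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms. Its *frontier* consists of the variables shared by body and head. It is *guarded* if one body atom contains all body variables. It is an *inclusion dependency* if body and head are single atoms without repeated variables. Throughout, $\Sigma$ is a finite set of guarded tgds. We write $p\subseteq_\Sigma p'$ and $p\equiv_\Sigma p'$ for containment and equivalence over the databases that satisfy $\Sigma$.

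**Overapproximations.** A *GHW($k$)-overapproximation of $q$ under $\Sigma$* is a $\subseteq_\Sigma$-minimal member of $\{p\in\mathrm{GHW}(k):q\subseteq_\Sigma p\}$. This set is closed under conjunction with disjoint existential variables, so a minimal member is a least member (cf. [5]).

Let $\bar x$ be the tuple of free variables of $q$. If $q\subseteq_\Sigma p$, identify the free variables of $p$ according to the repetitions in $\bar x$. The result lies between $q$ and $p$ and has no larger width. We may therefore assume that all queries have the free tuple $\bar x$, and *we treat the free variables as constants*. Each instance interprets them, in queries and chases they denote themselves, and homomorphisms respect them. We write $p\to D$ if there is a homomorphism from $p$ to $D$.

**The chase.** The oblivious chase $\mathrm{chase}_\Sigma(p)$ is a *universal model*: it contains $p$, it satisfies $\Sigma$, and every homomorphism from $p$ to a model of $\Sigma$ extends to it.

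**Proposition 1** [2, 7]. *For guarded $\Sigma$, we have $p\subseteq_\Sigma p'$ iff $p'\to\mathrm{chase}_\Sigma(p)$. Deciding this is 2EXPTIME-complete, and EXPTIME-complete in the bounded setting. Hardness holds when both queries are Boolean and $p'$ is a single atom.*

### 2.2 The existential cover game and unravelings

An *edge* of a CQ $A$ is an inclusion-maximal set among the variable sets of its atoms, free variables included. Let $\mathcal E(A)$ be the set of edges. Let $A[X]$ be the set of atoms all of whose variables lie in $X$. A *$k$-union* is a union of at least one and at most $k$ edges.

In the existential $k$-cover game [8] from $A$ to an instance $D$, Spoiler repeatedly names a $k$-union $X$. Duplicator answers with a *position on $X$*, that is, a homomorphism $A[X]\to D$. Consecutive positions must agree on their common variables.

Every position is *$0$-good*. A position on $X$ is *$(c+1)$-good* if, for every $k$-union $Y$, some $c$-good position on $Y$ agrees with it on $X\cap Y$. Goodness is preserved by decreasing $c$ and by restricting to a smaller $k$-union. We write $A\to_k^cD$ if every $k$-union has a $c$-good position.

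The *unraveling* $U_c(A)$, for the given $k$, has a node for each sequence $X_0\cdots X_i$ of $k$-unions with $0\le i\le c$. This node contributes a copy of $A[X_i]$. The copy shares the variables of $X_{i-1}\cap X_i$ with the parent node, and its other existential variables are fresh. As in [5], the construction gives $U_c(A)\in\mathrm{GHW}(k)$, a projection $U_c(A)\to A$, and
$$U_c(A)\to D\iff A\to_k^cD.\tag{1}$$

### 2.3 Splitting the chase

A CQ $A$ is *closed* if it contains every fact of $\mathrm{chase}_\Sigma(A)$ over $\mathrm{var}(A)$. Adding all such facts to a CQ $p$ gives its *closure*, which is closed and $\Sigma$-equivalent to $p$. By guardedness and induction on the chase, the variables of $p$ that occur in any one chase fact lie in an edge of $p$. So taking the closure changes no edges and preserves membership in GHW($k$).

Let $A$ be closed. For $e\in\mathcal E(A)$, the *piece* at $e$ is $C_e=\mathrm{chase}_\Sigma(A[e])$. Different pieces use different new elements. Hence $\mathrm{dom}(C_e)\cap\mathrm{var}(A)=e$, and distinct pieces $C_e,C_{e'}$ share exactly the elements of $e\cap e'$. Put $A^*=\bigcup_eC_e$. The next lemma is a standard feature of the guarded chase (cf. [7]).

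**Lemma 1.** *Every fact of $A^*$ over $\mathrm{dom}(C_e)$ belongs to $C_e$. Moreover, $A^*$ is a universal model of $A$ and $\Sigma$.*

*Proof.* Suppose that such a fact lies in $C_{e'}$ with $e'\ne e$. Then its elements lie in $e\cap e'$. The piece $C_{e'}$ maps to $\mathrm{chase}_\Sigma(A)$ fixing $e'$, and $A$ is closed, so the fact lies in $A[e]$.

Consequently, each match of a body lies in the piece containing its guard, and that piece satisfies $\Sigma$. A homomorphism from $A$ to a model of $\Sigma$ extends to each piece separately. ∎

For closed $A$ and $B$, a *morphism* $(g,\pi):A\rightsquigarrow B$ consists of a homomorphism $g:A^*\to B^*$ and a map $\pi:\mathcal E(A)\to\mathcal E(B)$ with $g(C_e)\subseteq C_{\pi(e)}$ for all $e$. Morphisms compose.

Every homomorphism $g:A\to B^*$ extends to a morphism. Indeed, take an atom with variable set $e$, and let $C_{\pi(e)}$ be a piece containing its image. By Lemma 1, $g$ maps $A[e]$ into this piece. The piece satisfies $\Sigma$, so $g$ extends to $C_e$.

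## 3 A Canonical Candidate

Without constraints, an overapproximation $q'$ of $q$ is characterized through the infinite game from $q$ to $q'$ [5]. Replacing $q'$ by its chase does not give a characterization under constraints.

**Example 1.** Let $q$ be the Boolean directed triangle and $\Sigma=\{E(x,y)\to\exists z\,E(y,z)\}$. Every acyclic CQ that maps to $\mathrm{chase}_\Sigma(q)$ is an oriented forest, so it maps to a long directed path. Hence $q'=\exists xy\,E(x,y)$ is a GHW(1)-overapproximation of $q$ under $\Sigma$. But the chase of $q'$ is a one-way infinite path, on which Spoiler wins the infinite game by walking backwards. ∎

We therefore work with finite unravelings. Let $q$ have $n$ existential variables and atoms of arity at most $r$, and put
$$N=2+n\cdot\min\{2^n,(n+1)^{kr}\}.$$

**Theorem 2.** *Let $k\ge1$, let $\Sigma$ be guarded, and let $A$ be the closure of $q$. The following are equivalent:*

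1. *$q$ has a GHW($k$)-overapproximation under $\Sigma$.*
2. *$U_N(A)$ is such an overapproximation.*
3. *$U_N(A)\subseteq_\Sigma U_c(A)$ for every $c$.*

This implies Theorem 1(d). The closure is found by one containment test for each possible atom over an edge of $q$. There are exponentially many such atoms, and polynomially many in the bounded setting. If $q$ has $m$ atoms, then $U_N(A)$ has at most $(N+1)m^{k(N+1)}$ nodes. Finally, $N$ is exponential in general and polynomial for fixed $k$ and $r$. Condition 3 also shows that Exist$_k$ is in $\Pi^0_1$.

The remainder of this section proves Theorem 2.

### 3.1 Unravelings suffice

**Lemma 2.** *Let $A$ be closed and $p\to A^*$. If $p$ has a rooted decomposition of width at most $k$ and height at most $c-1$, then $U_c(A)\subseteq_\Sigma p$.*

*Proof.* Let $h:p\to A^*$, and let $D\models\Sigma$ satisfy $A\to_k^cD$. By (1), it suffices to construct $g:p\to D$. For each edge $e$ of $A$ and each homomorphism $f:A[e]\to D$, fix an extension $\mathrm{ext}(e,f):C_e\to D$.

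Choose for each bag a cover by at least one and at most $k$ atoms. For every atom $\alpha$ of $p$, add a leaf whose bag consists of the existential variables of $\alpha$ and whose cover is $\{\alpha\}$. The height is now at most $c$.

At a node $t$, choose for each covering atom a piece that contains its image under $h$. Let $\mathcal E_t$ be the set of the corresponding edges, and let $X_t$ be their union. Going down from the root, choose positions $f_t$ on $X_t$ that are $(c-\mathrm{depth}(t))$-good and agree between parent and child.

For $y\in\chi(t)$, pick $e\in\mathcal E_t$ with $h(y)\in\mathrm{dom}(C_e)$ and put
$$g(y)=\mathrm{ext}(e,f_t|_e)(h(y)).$$
This is well defined. If $h(y)\in\mathrm{var}(A)$, then $h(y)\in X_t$ at every node containing $y$, and the value $f_t(h(y))$ is the same at all these nodes. Otherwise $h(y)$ determines $e$. Then $e\in\mathcal E_t$ at every node containing $y$, and $f_t|_e$ is the same at all these nodes.

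At the leaf $t$ of an atom $\alpha$ we have $\mathcal E_t=\{e\}$ and $h(\alpha)\in C_e$. Hence $g(\alpha)=\mathrm{ext}(e,f_t)(h(\alpha))\in D$. ∎

Since $q\subseteq_\Sigma U_c(A)$ for all $c$, Lemma 2 shows that a query $q'\in\mathrm{GHW}(k)$ is an overapproximation iff
$$q\subseteq_\Sigma q'\quad\text{and}\quad q'\subseteq_\Sigma U_c(A)\text{ for all }c.\tag{2}$$
In particular, conditions 2 and 3 of Theorem 2 are equivalent.

### 3.2 Minimal queries are rigid

The treatment of binary schemas in [5] uses the fact that endomorphisms of a core are automorphisms. We need a substitute that works for an infinite chase.

A *junction* of a CQ $B$ is an existential variable that lies in at least two edges. Let $J(B)$ be the set of junctions. Let $H(B)$ be the graph on $J(B)$ in which two junctions are adjacent if some edge of $B$ contains both. A closed CQ $B$ is *minimal* if the pair $(|\mathcal E(B)|,|J(B)|)$ is lexicographically least among all CQs that are $\Sigma$-equivalent to $B$. Closure does not change this pair, so every CQ has a minimal equivalent.

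**Lemma 3.** *Let $B$ be minimal and $(g,\pi):B\rightsquigarrow B$. Then $\pi$ permutes $\mathcal E(B)$ and $g$ permutes $J(B)$. For every junction $v$ and edge $e$, we have $v\in e$ iff $g(v)\in\pi(e)$. In particular, $g$ induces an automorphism of $H(B)$.*

*Proof.* Let $B'=\bigcup_eB[\pi(e)]$. It mentions all free variables, since $g$ fixes them. A homomorphism from $B'$ to a model of $\Sigma$ extends to the pieces $C_{\pi(e)}$, which contain $g(B)$. Thus $B'\equiv_\Sigma B$. By minimality, $\pi$ is onto, and so it is a permutation.

Write $J=J(B)$. If a junction $v$ lies in distinct edges $e$ and $e'$, then $g(v)$ lies in the distinct pieces $C_{\pi(e)}$ and $C_{\pi(e')}$. So $g(v)\in\pi(e)\cap\pi(e')$, and $g(v)$ is a junction or a free variable.

For each edge $e$, let $s_e$ rename every $v\in(e\cap J)\setminus g(J)$ to a fresh variable $v_e$. Put $B''=\bigcup_es_e(B[e])$. Clearly $B''\to B$.

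Conversely, let $f:B''\to D$ with $D\models\Sigma$, and extend each $f\circ s_e$ to $f_e:C_e\to D$. Consider the homomorphisms $f_{\pi(e)}\circ g:B[e]\to D$. If $v$ lies in two edges, then $g(v)$ is not renamed, so both of the corresponding homomorphisms send $v$ to $f(g(v))$. They therefore combine to a homomorphism $B\to D$. Hence $B''\equiv_\Sigma B$.

The query $B''$ has as many edges as $B$, and its junctions are $J\cap g(J)$. Minimality gives $J\subseteq g(J)$, so $g$ permutes $J$. Finally, $(v,e)\mapsto(g(v),\pi(e))$ maps the finite set of pairs with $v\in e\cap J$ injectively into itself, and hence onto itself. ∎

### 3.3 Bounding the depth

*Proof of Theorem 2.* It remains to show that 1 implies 2. By Lemma 2, some $U_c(A)$ is an overapproximation. Let $U$ be its closure, and let $B\equiv_\Sigma U$ be minimal. Write $J=J(B)$ and $H=H(B)$. Since $B$ is equivalent to an overapproximation,
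$$p\in\mathrm{GHW}(k)\text{ and }p\to A^*\quad\Longrightarrow\quad p\to B^*.\tag{3}$$
We show that $B$ has a decomposition of width at most $k$ and height at most $N-1$. Lemma 2 then gives $q\subseteq_\Sigma U_N(A)\subseteq_\Sigma B$, which proves 2.

*Step 1: a decomposition of $H$.* Take morphisms $(\varphi,\kappa):B\rightsquigarrow U$ and $(\psi,\rho):U\rightsquigarrow B$. Lemma 3 applies to their composition $(g,\pi)$. In particular $\kappa$ is injective. So $\varphi$ sends each junction into two different pieces, and hence into $\mathrm{var}(U)$. As $g$ permutes $J$, the map $\varphi$ is injective on $J$, and $\varphi(J)$ contains no free variable.

The projection $U_c(A)\to A$ extends to $U^*\to A^*$. Composing it with $\varphi$ gives a homomorphism $h:B\to A^*$ that maps $J$ into the $n$ existential variables of $A$.

Take the natural decomposition of $U$, with an empty root bag, and replace each bag $\chi(t)$ by
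$$\chi'(t)=\{v\in J:\varphi(v)\in\chi(t)\}.$$
Since $\varphi(e\cap J)\subseteq\kappa(e)$ for each edge $e$, this is a tree decomposition of the graph $H$. Its bags have at most $kr$ elements.

Each of these bags is covered by at most $k$ edges of $B$. Indeed, $\chi(t)$ is covered by at most $k$ edges of $U$. If $v\in J$ and $\varphi(v)$ lies in such an edge $e'$, then $g(v)\in\mathrm{dom}(C_{\rho(e')})\cap J\subseteq\rho(e')$. By Lemma 3, $v\in\pi^{-1}(\rho(e'))$.

*Step 2: a normal form.* We pass to an elimination tree in the usual way. For a nonempty connected set $V\subseteq J$, let $t_V$ be the topmost node whose bag meets $V$, and choose $v_V\in V\cap\chi'(t_V)$. Let $\partial V$ be the set of neighbours of $V$ outside $V$.

Build a new tree whose root has an empty bag. The children of the root are the components of $H$. The children of a set $V$ are the components of $V\setminus\{v_V\}$. The bag of $V$ is $K_V=\partial V\cup\{v_V\}$.

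Every junction is $v_V$ for exactly one node $V$, and $\partial V$ is contained in the bag of the parent of $V$. So the occurrences of each junction are connected. Every nonempty clique of $H$ lies in $K_V$, where $V$ is a deepest node for which $v_V$ belongs to the clique.

We also have $K_V\subseteq\chi'(t_V)$. To see this, let $w\in\partial V$. Then $w=v_{V'}$ for an ancestor $V'\supseteq V$, so $w$ occurs at $t_{V'}$, which is at or above $t_V$. It also shares a bag with a member of $V$, and that bag is at or below $t_V$. Hence $w\in\chi'(t_V)$.

For each edge $e$ of $B$, attach a leaf holding the existential variables of $e$ to a node whose bag contains $e\cap J$. The result is a decomposition of $B$ of width at most $k$.

*Step 3: branches are short.* First, $h$ is injective on each $K_V$. Otherwise, identify two variables of $K_V$ that have the same image. They share a bag, so the resulting query is in GHW($k$), and it maps to $A^*$. By (3), we obtain a homomorphism $B\to B^*$ that identifies two junctions. This contradicts Lemma 3.

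Label the node $V$ with $(h(K_V),h(v_V))$. There are at most $N-2$ labels. We claim that nodes $V,V'$ with equal labels satisfy $|V|=|V'|$.

Take two copies of $B$ with disjoint existential variables. Identify $K_V$ in the first copy with $K_{V'}$ in the second, along the bijection induced by $h$. Joining the two decompositions at these bags shows that the resulting query is in GHW($k$). It maps to $A^*$, and so by (3) it maps to $B^*$.

By Lemma 3, the restrictions of this homomorphism to the two copies induce automorphisms $g_1,g_2$ of $H$. The automorphism $g_2^{-1}g_1$ sends $\partial V$ onto $\partial V'$ and $v_V$ to $v_{V'}$. Now $V$ is the component of $H-\partial V$ that contains $v_V$, and likewise for $V'$. Thus $V$ is sent onto $V'$, which proves the claim.

The sets along a branch strictly decrease, so their labels are distinct. Counting the added leaves, the height is at most $N-1$. ∎

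## 4 Existence of Overapproximations

By Theorem 2, we must decide whether $A\to_k^c\mathrm{chase}_\Sigma(U_N(A))$ holds for all $c$.

### 4.1 The acyclic case

We use guarded fixpoint logic. The *width* of a sentence is the largest number of free variables in a subformula.

**Proposition 2** [1, Theorems 2 and 3, Proposition 4]. *Finite satisfiability of a guarded fixpoint sentence of size $s$ and width $w$ is decidable in time $2^{\mathrm{poly}(s)\cdot2^{\mathrm{poly}(w)}}$.*

**Lemma 4.** *(i) Given guarded $\Sigma$ and CQs $p,A$, one can decide in 2EXPTIME whether $A\to_1^c\mathrm{chase}_\Sigma(p)$ for all $c$.*

*(ii) Exist$_1$ is in 2EXPTIME, and in EXPTIME in the bounded setting.*

*Proof.* By (1) and Proposition 1, the property in (i) fails iff there is a *finite* $D$ such that
$$D\models\Sigma,\qquad p\to D,\qquad A\not\to_1^cD\text{ for some }c.\tag{4}$$
We write a sentence that holds in some finite expansion of $D$, possibly with additional elements, iff (4) holds. The first two conditions are guarded sentences once we introduce new relation symbols to guard $p$ and the heads of $\Sigma$.

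For the third condition, we represent positions by elements called tags. For $e\in\mathcal E(A)$, let $\mathrm{Tag}_e(t,e)$ be a new atom listing $t$ and the variables of $e$. Write $\bar y_X$ for the existential variables in a set $X$. We use the sentences
$$\bigwedge_e\forall\bar y_e\Big(\bigwedge A[e]\to\exists t\,\mathrm{Tag}_e(t,e)\Big),\qquad
\bigvee_e\forall t\,\bar y_e\big(\mathrm{Tag}_e(t,e)\to[\mathrm{lfp}_{Z,t}\,\theta](t)\big),$$
where
$$\theta(Z,t)=\bigwedge_e\forall\bar y_e\Big(\mathrm{Tag}_e(t,e)\to\bigvee_{e'}\forall t'\,\bar y_{e'\setminus e}\big(\mathrm{Tag}_{e'}(t',e')\to Z(t')\big)\Big).$$
The first sentence is guarded because $A[e]$ contains an atom with variable set $e$. It says that every position has a tag.

Given this, induction on $i$ shows that no position with a tag in the $i$-th stage of the fixpoint is $i$-good. In a finite model there are finitely many stages, so the second sentence gives $A\not\to_1^cD$ for some $c$. Conversely, give every position its own fresh tag. Then the tag of a position that is not $i$-good belongs to stage $i$. So both sentences hold if $A\not\to_1^cD$.

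It remains to remove the constants $\bar x$, if there are any. We may assume that they denote distinct elements, because (4) is preserved when $D$ is replaced by its direct product with the database of all facts over $\bar x$. We may also let tags range over non-constants only.

Introduce a relation symbol for each way of filling some arguments of a relation with constants. Expand each quantifier block over all ways of replacing some of its non-tag variables by constants. An atom left without arguments is replaced by $\exists z\,P(z)$, for a unary symbol $P$ of its own. The new sentence describes the structure on the non-constant elements. Quantifier blocks are nested to constant depth, so the size grows by a factor $(|\bar x|+1)^{O(w)}$. The width does not grow. Proposition 2 now gives (i).

For (ii), let $A$ be the closure of $q$ and $p=U_N(A)$. Instead of writing out $p$, introduce symbols $G_{e,i}$ for $0\le i\le N$. State $\exists\bar y_e\,G_{e,N}(e)$ for every edge $e$, and for all $e$ and $i$ state
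$$\forall\bar y_e\Big(G_{e,i}(e)\to\bigwedge A[e]\ \wedge\bigwedge_{e'}\exists\bar y_{e'\setminus e}\,G_{e',i-1}(e')\Big),$$
omitting the last conjunction when $i=0$. These sentences hold in some expansion of $D$ iff $A\to_1^ND$, that is, iff $p\to D$.

The final sentence has exponential size and polynomial width. In the bounded setting it has polynomial size and constant width. Theorem 2 and Proposition 2 give (ii). ∎

For lower bounds we need a way to rule out overapproximations. Let $\mathcal K_k$ be the Boolean CQ with atoms $E_{ij}(w_i,w_j)$ for all distinct $i,j\in\{1,\dots,2k+1\}$, where the $E_{ij}$ are distinct symbols.

**Lemma 5.** *Let $q$ be the disjoint union of Boolean CQs $A$ and $q_0$. Assume that $A$ is connected, has only unary and binary atoms, and uses no symbol from a body of $\Sigma$. Assume also that its $E_{ij}$-atoms form one copy of $\mathcal K_k$. If $A\not\to_k^c\mathrm{chase}_\Sigma(q_0)$ for some $c$, then $q$ has no GHW($k$)-overapproximation under $\Sigma$.*

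*Proof.* Let $T=\mathrm{chase}_\Sigma(q_0)$, so that the chase of $q$ is $A\sqcup T$. Suppose that $q'$ is an overapproximation. Fix a homomorphism $q'\to A\sqcup T$, and let $B$ be the union of the components sent to $A$. Then $B\sqcup T$ satisfies $\Sigma$ and $q'\to B\sqcup T$. Hence every query in GHW($k$) that maps to $A$ maps to $B\sqcup T$.

Some component $p_0$ of $U_c(A)$ does not map to $T$. Let $t_d^i$ be the tree query of height $d$ whose root has colour $i$, and in which each inner node of colour $a$ has an $E_{ab}$-child of colour $b$ for every $b\ne a$. Join $p_0$ to $t_d^i$ by a path that follows a suitable walk in $A$. This gives a connected query in GHW($k$) that maps to $A$ but not to $T$. Thus $t_d^i\to B$.

The set of possible images of the root of $t_d^i$ in $B$ decreases with $d$. It stabilizes at a nonempty set $Z_i$. Each element of $Z_i$ has an $E_{ij}$-successor in $Z_j$ for every $j\ne i$. The sets $Z_i$ are disjoint, since the homomorphism $B\to A$ sends $Z_i$ to $w_i$. So the Gaifman graph of $B$ has a subgraph of minimum degree at least $2k$.

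But $B\in\mathrm{GHW}(k)$ has only unary and binary atoms, so its treewidth is at most $2k-1$. This is a contradiction. ∎

*Proof of Theorem 1(a).* The upper bounds are Lemma 4(ii). For the lower bounds, we reduce from the problem whether $q_0\subseteq_{\Sigma_0}\exists y\,\mathrm{Goal}(y)$, for Boolean $q_0$. It has the required hardness by Proposition 1, since one extra tgd derives Goal from the given atom.

Let $q=\mathcal K_1\sqcup q_0$, with fresh symbols $E_{ij}$. Let $\Sigma$ consist of $\Sigma_0$ and the tgds $\mathrm{Goal}(y)\to R(y,\dots,y)$ for all symbols $R$ of $q$. If the containment holds, then $q\equiv_\Sigma\exists y\,\mathrm{Goal}(y)$, which is acyclic. Otherwise $\mathrm{chase}_\Sigma(q_0)$ has no $E_{ij}$-fact, and Lemma 5 applies. ∎

### 4.2 The case of narrow dependencies

Theorem 1(b) follows from Theorem 2, Lemma 4, and the next lemma. The idea is that under narrow dependencies every sufficiently good position fits into a window of bounded size. A whole window can then be made into one atom.

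**Lemma 6.** *Fix $k\ge2$. Given narrow guarded $\Sigma$ and CQs $p,A$, one can decide in elementary time whether $A\to_k^c\mathrm{chase}_\Sigma(p)$ for all $c$.*

*Proof.* Duplicator can play separately on the connected components of $A$. We may thus assume that $A$ is connected. Let $m$ be its number of edges.

*A chase on words.* For each tgd $\sigma$ with existential variables, let $y_\sigma$ be its frontier variable, or any body variable if the frontier is empty. Let the alphabet $\Phi$ contain a letter $(\sigma,z)$ for each existential variable $z$ of each $\sigma$.

We chase $p$ inside the set of words $\mathrm{var}(p)\Phi^*$. When $\sigma$ fires with $y_\sigma\mapsto v$, the witness for $z$ is $v\cdot(\sigma,z)$. This Skolem chase yields a universal model $M$.

By induction, each fact of $M$ lies within $\mathrm{var}(p)$ or within a set $\{v\}\cup v\Phi$. Order the words as a tree, with an extra root above $\mathrm{var}(p)$. Elements of a common fact then have tree distance at most 2.

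Put $\ell=2m$. The *top window* is $\mathrm{var}(p)\Phi^{\le\ell}$, and the *window at a word $v$* is $v\Phi^{\le\ell}$. By taking a least common ancestor, we see that every set of elements at pairwise Gaifman distance at most $m$ in $M$ lies in a window.

*The image of an $m$-good position lies in a window.* Let $f$ be $m$-good on $X$, and let $e,e'\subseteq X$ be edges. Choose edges $e=e_1,\dots,e_j=e'$ with $j\le m$ such that consecutive ones intersect. Since $k\ge2$, Spoiler can play $e_1\cup e',\dots,e_j\cup e'$. All answers agree with $f$ on $e'$, and the first agrees with $f$ on $e$. The successive images of the $e_i$ form a chain of at most $m$ intersecting facts from $f(e)$ to $f(e')$. This proves the assertion.

*Windows as atoms.* Let $p'$ be $p$ together with an atom Top that lists the top window, whose new elements are existential variables. Take a symbol Win with arguments indexed by $\Phi^{\le\ell}$, and a symbol $Q_X$ for each $k$-union $X$ of $A$. Let $\Gamma$ consist of the following guarded tgds.

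* For each $v\in\mathrm{var}(p)$, the Top atom implies the Win atom of the window at $v$.
* For each $a\in\Phi$, the atom $\mathrm{Win}((z_u)_u)$ implies $\mathrm{Win}((z_{au})_u)$, where the variables $z_{au}$ with $|u|=\ell$ are existential.
* Consider the Skolemized rules of $\Sigma$ and the rules $\bigwedge A[X]\to Q_X(X)$. Each instantiation of such a rule whose elements all lie in a window gives a tgd without existential variables. Its body receives the Top or Win atom of that window as a guard.

Instantiations in a Win window are described by relative addresses, so $\Gamma$ is finite. Let $M'$ consist of $M$, the facts listing all windows, and the facts $Q_X(f(X))$ for all matches $f$ of $A[X]$ inside a window.

The first two kinds of tgds generate exactly the windows, creating each word outside the top window once. Every rule application that builds $M$ takes place inside a window, as $\ell\ge2$. So the third kind generates exactly the remaining facts of $M'$. Hence $M'$ is a universal model of $p'$ and $\Gamma$.

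Let $A^\sharp$ consist of the atoms $Q_X(X)$. In the $k$-cover game, Spoiler loses nothing by playing only maximal $k$-unions. The 1-cover game from $A^\sharp$ to $M'$ is this game from $A$ to $M$, with Duplicator confined to positions inside windows. Since all $m$-good positions are of this kind, induction on $c$ gives
$$A\to_k^{c+m}M\ \Longrightarrow\ A^\sharp\to_1^cM'\ \Longrightarrow\ A\to_k^cM.$$
It now suffices to apply Lemma 4(i) to $\Gamma$, $p'$ and $A^\sharp$, which are computable in elementary time. ∎

## 5 Beyond Acyclicity: Undecidability

We now prove Theorem 1(c). Fix $k\ge2$. Membership in $\Pi^0_1$ was noted after Theorem 2. For hardness, we reduce from the non-halting problem for counter machines.

Simulations in which Spoiler needs all his pebbles to advance a computation, and Duplicator otherwise restarts it, go back to Kolaitis and Panttaja [11] and Berkholz [6]. They work on finite structures. Here the target is one fixed infinite structure, which has to be sparse enough to be a chase.

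### 5.1 Simulating a counter machine

A machine has $k$ counters. A transition $\tau=(s,o_1,\dots,o_k,s')$ goes from state $s$ to state $s'$ and applies the operation $o_j$ to counter $j$. Each operation is one of four partial functions on $\mathbb N$: increment, decrement, the zero test $\{0\mapsto0\}$, or the identity. A transition is applicable if all its operations are defined.

Exactly one transition is applicable in each configuration, except in the halting state, where there is none. We assume that the transition graph is connected. Halting from the initial state with all counters zero is $\Sigma^0_1$-complete [12].

**The control graph.** Let $L$ be a set of $k+1$ *labels*, disjoint from $\mathbb N$. Given a machine, take one copy of it for each $\mu\in L^k$, and add a *root* state $s_0$. An *entry transition* leads from $s_0$ to the initial state of copy $\mu$. Its $j$-th operation is $\{\mu_j\mapsto0\}$, and it counts as part of that copy.

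Replace every transition by a path of $2k+12$ transitions, the first carrying the original operations and the others identities. Then every undirected cycle has length at least $2k+12$.

Each $\mu$ determines a *run* $(s_0,a_0),(s_1,a_1),\dots$ through copy $\mu$, with $a_0=\mu$. We write $\tau_u$ for its transition from time $u$ to time $u+1$.

**The query $A_0$.** This Boolean CQ has a variable $x_{s,j}$ for each state $s$ and each *track* $j\in\{1,\dots,k\}$. It also has a *gate* variable $g_\tau$ for each transition. Its atoms are:

* $R_{o_j,j}(g_\tau,x_{s,j},x_{s',j})$, for each transition $\tau=(s,o_1,\dots,o_k,s')$ and each $j$;
* $\mathrm{Lab}(x_{s_0,j})$, for each $j$;
* $\mathrm{Nil}(x_{s,1})$, for each halting state $s$.

Every atom belongs to exactly one track, and $A_0$ is connected.

**The instance $T_0$.** Its elements are $\mathbb N\cup K$, where $K=L\cup\{\bot,\mathrm{go},\mathrm{stop}_1,\dots,\mathrm{stop}_k\}$. It contains $\mathrm{Nil}(\bot)$, and $\mathrm{Lab}(l)$ for all $l\in L$. For each possible operation $o$, each track $j$, each $\gamma\in\{\mathrm{go},\mathrm{stop}_1,\dots,\mathrm{stop}_k\}$ and all $a,b\in\mathbb N\cup L\cup\{\bot\}$, it contains $R_{o,j}(\gamma,a,b)$ iff the following hold:

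* **(R1)** if $\gamma=\mathrm{go}$ and $a\in\mathrm{dom}(o)$, then $b=o(a)$;
* **(R2)** if $\gamma=\mathrm{stop}_j$, then $a\notin\mathrm{dom}(o)$;
* **(R3)** if $a,b\in\mathbb N$, then $|a-b|\le1$.

Thus a gate either passes the counters on or names a track on which its transition is not applicable. The instance $T_0$ depends only on $k$.

A *$k$-strategy* from a Boolean CQ to an instance is a nonempty family of pairs $(X,f)$. Here $X$ is a set of at most $k$ atoms, and $f$ is a valuation of $\mathrm{var}(X)$ that satisfies them. We require that, for every member $(X,f)$ and every set $Y$ of at most $k$ atoms, some member $(Y,f')$ agrees with $f$ on $\mathrm{var}(X)\cap\mathrm{var}(Y)$.

Taking $Y$ to be a single atom shows that $f$ satisfies all atoms over $\mathrm{var}(X)$. So a $k$-strategy yields $\to_k^c$ for every $c$.

**Lemma 7.** *If the machine does not halt, there is a $k$-strategy from $A_0$ to $T_0$.*

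The proof is in the appendix. Informally, Duplicator follows the run as long as Spoiler holds all $k$ tracks at nearby times. Otherwise she erases part of a track and restarts in a copy that Spoiler does not touch.

### 5.2 Generating the target by inclusion dependencies

In $T_0$, many elements of $K$ are adjacent to all numbers. We now re-encode $A_0$ and $T_0$ so that only one element has to be carried through the chase.

**The query $A_1$.** Replace each atom $\alpha=R(v_1,\dots,v_l)$ of $A_0$ by a *gadget*. The gadget has a new variable $[\alpha]$ and a unary atom $\tilde R([\alpha])$. For every $i\le l$ and $\gamma\in K$, it has an *$(i,\gamma)$-path* from $[\alpha]$ to $v_i$. This is a directed path of three atoms, with symbols $P^1_{i\gamma},P^2_{i\gamma},P^3_{i\gamma}$ in this order and with fresh inner variables.

To the gadget of $\alpha=\mathrm{Lab}(x_{s_0,1})$, add a copy of $\mathcal K_k$ with $w_1=[\alpha]$.

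**The instance $T_1$.** Keep the elements of $T_0$ and add two elements $\star$ and $\star'$. For each fact $\beta=R(d_1,\dots,d_l)$ of $T_0$, add an element $[\beta]$ and the fact $\tilde R([\beta])$. For all $i\le l$ and $\gamma\in K$, add an $(i,\gamma)$-path from $[\beta]$ to $d_i$ with the following inner elements:

| Case | First | Second |
|---|---|---|
| $d_i\in\mathbb N$ | fresh | fresh |
| $d_i=\gamma$ | $\star$ | $\star'$ |
| $d_i\in K\setminus\{\gamma\}$ | fresh | $\star$ |

For each Lab-fact $\beta$, also add a copy of $\mathcal K_k$ with $w_1=[\beta]$.

In the first two cases, the only $(i,\gamma)$-path of $T_1$ starting at $[\beta]$ ends in $d_i$. In the third case, all such paths end in $K\setminus\{\gamma\}$. Therefore:

> **(∗)** If an $(i,\gamma)$-path leads from $[\beta]$ to $d$, and one of $d,d_i$ lies in $\mathbb N\cup\{\gamma\}$, then $d=d_i$.

**The dependencies $\Sigma_k$.** We divide $T_1$ into finite blocks. Block 0 consists of $K\cup\{\star,\star',0,1\}$, the facts among these elements, and everything added for facts $\beta$ that contain no number above 1.

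For $n\ge1$, block $n$ consists of $\star,n,n+1$, the new elements created for the facts $\beta$ whose largest number is $n+1$, and the facts involving these new elements. By (R3), such a $\beta$ contains no numbers other than $n$ and $n+1$. Conditions (R1)–(R3) are invariant under shifts of positive numbers. So the blocks $n\ge1$ are all isomorphic, by maps that respect the triples $(\star,n,n+1)$.

Let First be a relation symbol with one argument per element of block 0. Let Next have one argument per element of block 1, beginning with $\star,1,2$. The set $\Sigma_k$ contains
$$\mathrm{First}(\bar z)\to\exists y\,\bar u\ \mathrm{Next}(z_\star,z_1,y,\bar u),$$
$$\mathrm{Next}(z,x,y,\bar u)\to\exists y'\bar u'\ \mathrm{Next}(z,y,y',\bar u').$$
It also contains one projection from First for each fact of block 0, and one projection from Next for each fact of block 1.

All facts of $T_1$ are unary or binary, and none repeats an element. So these tgds are inclusion dependencies with at most two frontier variables. They depend only on $k$. The chase $T$ of the Boolean query $q_0=\exists\bar z\,\mathrm{First}(\bar z)$ is $T_1$ together with the First and Next facts that list its blocks.

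### 5.3 Correctness

*Proof of Theorem 1(c).* Let $q=A_1\sqcup q_0$, whose chase under $\Sigma_k$ is $A_1\sqcup T$. We show that $q$ has a GHW($k$)-overapproximation under $\Sigma_k$ iff the machine does not halt.

*Suppose that the machine does not halt.* If a valuation sends an atom $\alpha$ of $A_0$ to a fact $\beta$ of $T_0$, it extends canonically to a homomorphism from the gadget of $\alpha$ to $T_1$, with $[\alpha]\mapsto[\beta]$.

Given at most $k$ atoms of $A_1$, let $X$ consist of the atoms of $A_0$ whose gadgets contain them. Answer with the canonical extensions of the pairs $(X,f)$ from Lemma 7. A variable shared by two consecutive moves is either a variable of $A_0$ shared by the two underlying sets, or is private to a gadget used in both moves. So this is a $k$-strategy, and $U_c(A_1)\to T$ for all $c$.

By Lemma 2 with no constraints, every query in GHW($k$) that maps to $A_1$ maps to $T$. Arguing componentwise, the same holds for every query in GHW($k$) that maps to $A_1\sqcup T$. Hence the single atom $q_0$ is an overapproximation of $q$.

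*Suppose that the machine halts.* We show that Spoiler wins from $A_1$ to $T$ within a bounded number of rounds. He holds $k$ variables, covering each by one edge. He can then *walk* one of them along a path while the other $k-1$ keep their values.

He starts on the $k$ variables $[\mathrm{Lab}(x_{s_0,j})]$. The answers are elements $[\mathrm{Lab}(\mu_j)]$, which determine a tuple $\mu$. He walks along the $(1,\mu_j)$-paths to the variables $x_{s_0,j}$. By (∗), they receive the values $\mu_j$.

Assume that he holds the variables $x_{s_u,j}$ with the values $a_{u,j}$ of the run of $\mu$, and that $s_u$ is not halting. Let $\alpha_j$ be the atom of $\tau_u$ on track $j$. For each $j$, he walks back to $[\alpha_j]$ along a $(2,\gamma)$-path, where $\gamma=a_{u,j}$ if this value is a label and $\gamma$ is arbitrary otherwise. By (∗), the answer has the form
$$[R_{o_j,j}(\gamma_j,a_{u,j},b_j)].$$

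If $\gamma_i\ne\gamma_j$ for some $i,j$, he walks from $[\alpha_i]$ and $[\alpha_j]$ to their common gate, along the $(1,\gamma_i)$-path and the $(1,\gamma_j)$-path respectively. By (∗), Duplicator loses.

Otherwise all $\gamma_j$ are equal. Since $\tau_u$ is applicable, (R2) forces their value to be go. Then (R1) gives $b_j=a_{u+1,j}$. Spoiler walks on to the variables $x_{s_{u+1},j}$, which receive these values by (∗).

At the halting state $s$, he holds $x_{s,1}$ with a number as its value. He walks to $[\mathrm{Nil}(x_{s,1})]$, where the only possible answer $[\mathrm{Nil}(\bot)]$ contradicts (∗).

The number of rounds is linear in the length of the run, which does not depend on $\mu$. Thus $A_1\not\to_k^cT$ for some $c$. By Lemma 5, $q$ has no overapproximation. ∎

The same boundary governs the identification problem of [5].

**Corollary 1.** *Given $q$, guarded $\Sigma$ and $q'\in\mathrm{GHW}(k)$, it is decidable whether $q'$ is a GHW($k$)-overapproximation of $q$ under $\Sigma$, provided that $k=1$ or $\Sigma$ is narrow. For $k\ge2$ it is undecidable, even for $\Sigma=\Sigma_k$ and a fixed one-atom query $q'$.*

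*Proof.* Decidability follows from (2), Proposition 1, and Lemmas 4(i) and 6. For undecidability, take $q'=q_0$ in the reduction above. ∎

## 6 Final Remarks

For $k\ge2$ and guarded tgds, equivalence to a query in GHW($k$) is decidable [3], whereas the existence of a best upper bound in GHW($k$) is not. Theorem 2 locates the difficulty: the candidate can always be computed, and only its optimality cannot be checked.

Some questions remain. We have not determined the exact complexity of Exist$_k$ for narrow dependencies, or that of Exist$_1$ for inclusion dependencies. For unbounded arity our candidate can have double-exponential size, and we do not know whether overapproximations under guarded tgds ever need to be that large. Equality-generating dependencies are not covered, since they can merge elements of different pieces and so invalidate Lemma 1.

## Appendix

*Proof of Lemma 7.* Different copies of the machine share only the *root variables* $x_{s_0,j}$. In all valuations below these variables receive labels, so the Lab atoms hold. Every other atom belongs to exactly one copy. For a set $X$ of atoms, let $\mathrm{cop}(X)\subseteq L^k$ be the set of copies that contain an atom of $X$.

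**Idle copies.** Suppose that the root tuple differs from $\nu$ in coordinate $j$. Then all atoms of copy $\nu$ are satisfied by setting its gates to $\mathrm{stop}_j$ and its other non-root variables to $\bot$. We call this making the copy *idle*.

**Snapshots.** Fix $\mu$, and consider its infinite run. For $t\ge0$, put
$$W_t=\{u\ge0:|u-t|\le k+4\},\qquad t^+=t+k+4.$$
Since the control graph has no short cycles, the states $s_u$ with $u\in W_t\cup\{t^++1\}$ are distinct. For the same reason, the only transitions between them are the run transitions joining consecutive ones.

The *snapshot* $F_{\mu,t}$ is the following valuation of the root and copy $\mu$.

* For $u\in W_t$, the variables $x_{s_u,j}$ have the values $a_{u,j}$, and the gate of $\tau_u$ is go.
* If $0\notin W_t$, the root has a fixed tuple of labels different from $\mu$.
* All other track variables of the copy are $\bot$.
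* Every other gate is $\mathrm{stop}_j$, for the least $j$ such that the value at its source state on track $j$ is outside the domain of its $j$-th operation.

Such a $j$ always exists. For a source $s_u$ with $u\in W_t$, this is because the machine is deterministic. The snapshot satisfies all atoms of copy $\mu$ except those of $\tau_{t^+}$.

**The strategy.** Let $X$ be a set of at most $k$ atoms, and let $f$ be a valuation of $\mathrm{var}(X)$.

The pair $(X,f)$ is *safe* if $f$ extends to a valuation $F$ of the root and the copies in $\mathrm{cop}(X)$ that satisfies all their atoms.

It is *critical* if there are $\mu$ and $t$ such that:

1. for each track $j$, some atom of $X$ contains a variable $x_{s_u,j}$ of the run of $\mu$ with $|u-t|\le k+2$;
2. $f$ extends to a valuation $F$ that equals $F_{\mu,t}$ on the root and copy $\mu$, and satisfies all other copies in $\mathrm{cop}(X)$.

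In a critical pair, $X$ has exactly one atom per track, and none of them belongs to $\tau_{t^+}$. So $f$ satisfies $X$ in both cases. The empty pair is safe. We show that the safe and critical pairs form a $k$-strategy.

Let $(X,f)$ be such a pair, with extension $F$. Let $Y$ be the next set of atoms, and put $S=\mathrm{var}(X)\cap\mathrm{var}(Y)$. We modify $F$ outside $S$.

If $x_{s_0,j}\notin S$, we can *release track $j$*. This means giving $x_{s_0,j}$ a label different from $\nu_j$ for all $\nu\in\mathrm{cop}(Y)$, which is possible since $|L|=k+1$. Copies in $\mathrm{cop}(Y)$ that have no valuation yet are then made idle. After a release, the entry atoms on track $j$ hold in all copies of $\mathrm{cop}(Y)$, whatever their gate and output values. No other atom of these copies contains $x_{s_0,j}$.

**Moves from a safe pair.** If some root variable is not in $S$, release its track. The resulting pair is safe.

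Otherwise, let $\mu$ be the root tuple under $f$. If $\mu\in\mathrm{cop}(X)$, make the new copies idle, which again gives a safe pair. If $\mu\notin\mathrm{cop}(X)$, use $F_{\mu,0}$ on copy $\mu$ and make the other new copies idle. As $\mathrm{var}(Y)$ contains all root variables, the resulting pair is critical with $t=0$.

**Moves from a critical pair.** Put
$$I_j=\{u\in W_t:x_{s_u,j}\in S\}.$$
Since $X$ has one atom per track, $I_j$ is empty, a singleton, or a pair of consecutive times. All its members are within $k+3$ of $t$.

The run visits the root only at time 0, and the neighbour of the root only at time 1. Hence $x_{s_0,j}\in S$ iff $0\in I_j$. The gate of $\tau_{t^+}$ is not in $S$. We distinguish three cases. In the first two, copy $\mu$ needs to be checked only if $\mu\in\mathrm{cop}(Y)$.

*Case 1: some $I_j$ is empty.* Release track $j$. Set all non-root variables $x_{s,j}$ of copy $\mu$ to $\bot$, and set the gate of $\tau_{t^+}$ to $\mathrm{stop}_j$. No value on $S$ changes.

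Every transition atom of copy $\mu$ on track $j$ now has an input outside the domain of its operation and has output $\bot$, so it holds. The other atoms of $\tau_{t^+}$ hold because their gate is $\mathrm{stop}_j$ and their output is $\bot$. The new pair is safe.

*Case 2: all sets $I_j$ are nonempty, and $\min I_i-\max I_j>k$ for some $i,j$.* The set $S$ contains at most $k$ gates. So there is a time $u$ with $\max I_j\le u<\min I_i$ such that the gate of $\tau_u$ is not in $S$. Make the following changes, none of which affects $S$:

* release track $i$, and set $x_{s_v,i}=\bot$ for all $v\in W_t$ with $1\le v\le u$;
* set $x_{s_v,j}=\bot$ for all $v\in W_t$ with $v>u$;
* set the gate of $\tau_u$ to $\mathrm{stop}_i$, and the gate of $\tau_{t^+}$ to $\mathrm{stop}_j$.

Condition (R3) and the Nil atoms are preserved, because non-root track variables only change to $\bot$. Condition (R2) holds at the two changed gates, because the inputs they name have been moved outside the relevant domains. It is preserved at all other gates.

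The remaining go gates are those of $\tau_v$ with $v\in W_t\setminus\{u,t^+\}$. At these gates, an output was changed only if the input on the same track was also moved outside the domain. So (R1) holds, and the new pair is safe.

*Case 3: all sets $I_j$ are nonempty, and $\min I_i-\max I_j\le k$ for all $i,j$.* Any two members of $I=\bigcup_jI_j$ then differ by at most $k+2$. Choose $t'\in I$, and replace $F_{\mu,t}$ by $F_{\mu,t'}$.

The set $Y$ has exactly one atom on each track $j$, and this atom contains some $x_{s_u,j}$ with $u\in I_j$. So condition 1 holds for $Y$ and $t'$. For each such $u$, the nonnegative times among $u-1,u,u+1$ belong to both $W_t$ and $W_{t'}$. We check that the values on $S$ are unchanged by considering this atom.

Suppose first that the atom lies in copy $\mu$. If its transition is $\tau_{u-1}$ or $\tau_u$, both snapshots give it the values of the run and the gate go. Otherwise its other state carries $\bot$ in both snapshots, and its gate is determined by the same source values in both. So the snapshots agree on the atom.

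Suppose instead that the atom is a Lab atom or lies in another copy. Then $u=0$, and both snapshots give the root the tuple $\mu$. We keep $F$ on the copies in $\mathrm{cop}(X)\setminus\{\mu\}$ and make any other new copies idle. If no atom of $Y$ is of this kind, then $\mathrm{cop}(Y)=\{\mu\}$ and no other copy needs a valuation.

Thus condition 2 holds as well, and the new pair is critical. ∎
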